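# Where memory can pay: Uncomputable phase diagrams for discord in large hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** At which noise levels can a memory of observations improve a state estimate? We consider hidden Markov models with $n$ states, $n$ symbols, a doubly stochastic transition matrix, and uniform observation errors of probability $b$. In the solved examples, the discord between estimates with and without memory turns on at an algebraic critical point. We prove that, for every $\varepsilon>0$ and all sufficiently large $n$, every open subset of $(\varepsilon,1-\varepsilon)$ is exactly the set of $b$ with non-zero discord for some transition matrix. With rational transition probabilities, exactly the effectively open subsets occur. The critical point of a single rational model can therefore be uncomputable, and whether memory pays is undecidable at a fixed, large number of states.

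## I. INTRODUCTION

An observer of a noisy dynamical system can either trust the latest measurement or combine it with earlier ones. When the states are discrete, the earlier measurements may be unable to overturn the latest one, and storing them brings no reduction in error. The onset of a useful memory then resembles a phase transition [1, 2].

Lathouwers and Bechhoefer [3] studied this transition in hidden Markov models (HMMs), using a *discord* order parameter. They located the critical error probability by testing a long run of one symbol followed by a different symbol. This gave algebraic formulas for asymmetric two-state models and for fully symmetric $n$-state models. In their finite examples, the discord turned on at a critical noise level and then grew. In information theory, Ordentlich and Weissman [4] had characterized the optimality of memoryless filters through the support of the posterior, with explicit conditions for binary sources. That characterization does not say which sets of noise levels can arise, or whether the condition can be checked.

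Here we ask how far such calculations can be extended. We keep the $n$-symbol observation matrix of Ref. [3] and change only the transition matrix. For large $n$, and away from the ends of the noise axis, we determine all possible phase diagrams. The only constraint is that the phase where memory pays be open, and effectively open if the model is rational.

Two bodies of work are close to ours. It is undecidable whether a probabilistic automaton accepts some word with probability above a threshold, a result of Nasu and Honda reviewed and sharpened in Ref. [5]. Quantum lattice models can have uncomputable phase diagrams [6], and critical points at Chaitin's constant or other one-sidedly approximable numbers [7]. Neither gives our result. An automaton has a freely chosen matrix for each letter. Our models have a single matrix, each observation reweights just one state, and the same matrix must serve a continuum of noise levels.

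Section II reduces discord to a condition on finite histories. Section III gives a four-state example in which memory stops paying as the noise grows. Section IV states the classification and its consequences. The appendices contain its proof.

## II. DISCORD AND FINITE HISTORIES

The hidden state $x_t$ has an $n\times n$ transition matrix $A_{ij}=P(x_{t+1}=i\,|\,x_t=j)$. Throughout, $\mathbf A$ is doubly stochastic and $x_1$ is uniform. The symbol $y_t$ equals $x_t$ with probability $1-b$ and takes each other value with probability $b/(n-1)$, where $0<b<1-1/n$.

The naive estimate is then $y_t$. The filter estimate $\hat x_t$ maximizes $P(x_t|y^t)$, where $y^t=(y_1,\dots,y_t)$, with ties resolved in favor of $y_t$. We use the ensemble average of the discord of Ref. [3],

$$D(b)=\liminf_{T\to\infty}\frac2T\sum_{t=1}^T P(\hat x_t\ne y_t). \tag{1}$$

The *memory phase* is $\mathcal M(\mathbf A)=\{b:D(b)>0\}$, and the critical point is $b_{\rm c}=\inf\mathcal M(\mathbf A)$.

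An observation multiplies the relative weight of the observed state by $1+\theta=(1-b)(n-1)/b$. We write

$$\kappa=\frac\theta n=\frac{1-1/n}{b}-1 . \tag{2}$$

Let $v_1=(1,\dots,1)$, and obtain $v_{t+1}$ by multiplying the component $y_t$ of $v_t$ by $1+\theta$ and applying $\mathbf A$. Then $v_t(i)$ equals $P(x_t=i,y^{t-1})$, up to a positive factor independent of $i$ and $y^{t-1}$. With $c_t=\kappa v_t(y_t)$ and $s_t=1+c_1+\dots+c_{t-1}$, iteration gives

$$v_t(i)=s_t+\sum_{k=1}^{t-1}\big[n(\mathbf A^k)_{i\,y_{t-k}}-1\big]\,c_{t-k}. \tag{3}$$

Here $s_t$ is the mean of the components of $v_t$. The filter prefers $i$ to a new observation $j$ when the *margin*

$$f_t(i,j)=\frac{v_t(i)-(1+\theta)v_t(j)}{\theta} \tag{4}$$

is positive. It follows that

$$D(b)>0\iff f_t(i,j)>0\ \text{ for some history } y^{t-1}\text{ and some } i,j. \tag{5}$$

Indeed, without a positive margin the estimates always agree. With one, the filter is correct at time $t$ with probability greater than $1-b$, since every history has positive probability. By stationarity this gain is nondecreasing in $t$, and it bounds $P(\hat x_t\neq y_t)$ from below. Thus $D>0$ exactly when memory lowers the error probability.

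Each $\theta f_t(i,j)$ is a polynomial in $\theta$, so $\mathcal M(\mathbf A)$ is open. For rational $\mathbf A$ it is *effectively open*: some algorithm lists rational open intervals whose union is $\mathcal M(\mathbf A)$.

## III. A DIFFUSING PARTICLE FOR WHICH MEMORY STOPS PAYING

Consider the four-site ring of Ref. [3], where the particle stays put with probability $1-a$ and hops to each neighbor with probability $a/2$. Take $1/2<a<2-\sqrt2$.

After the history $(1,1)$, we have $v_3(3)=1+\theta a^2/2$ and $v_3(1)\sim\theta^2(1-a)^2$ as $\theta\to\infty$. Since $(1-a)^2>a^2/2$, memory pays for all sufficiently small $b$.

Diagonalizing $\mathbf A$ gives $|(\mathbf A^k)_{iy}-(\mathbf A^k)_{jy}|\le(1-a)^k$. Since $c_t\le\theta s_t$, Eq. (3) gives $v_t(i)=s_t[1+O(\theta)]$ uniformly over histories. Using it again,

$$f_t(i,j)/s_t\le \frac{1-a}{a}-1+O(\theta),$$

which is negative for small $\theta$. Memory therefore pays at low noise but not for $b$ near $3/4$.

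## IV. MANY STATES AND SYMBOLS

### A. Possible phase diagrams

**Theorem.** *For every rational $\varepsilon\in(0,1/2)$ there is an $n_0$ such that, for all $n\ge n_0$ and $U\subseteq(\varepsilon,1-\varepsilon)$:*

1. *$U$ is the memory phase of a doubly stochastic $n\times n$ matrix if and only if $U$ is open.*
2. *$U$ is the memory phase of such a matrix with rational entries if and only if $U$ is effectively open. The matrix can be computed from an algorithm that lists $U$.*

*For fixed $\varepsilon$ and $n$, all these phases occur in one family $\mathbf A(\zeta)$, $0<\zeta<3$, whose entries are rational polynomials of degree at most two in $\zeta$. The family satisfies $|n(\mathbf A^3)_{ij}-1|\le\varepsilon$ for all $i,j$.*

Necessity was shown in Sec. II. In our family all margins are strictly negative when $b\notin U$, so the construction does not depend on the rule for ties.

### B. Critical points and memory lengths

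*There can be uncountably many transitions.* Remove a Cantor set of positive measure from $(\varepsilon,1-\varepsilon)$ to form $U$. The discord vanishes on the Cantor set and is positive in every gap. It is therefore non-analytic on a set of positive measure.

*The critical point can be uncomputable.* A number $b_*\in(0,1)$ is the critical point of some rational model exactly when it is the limit of a computable nonincreasing sequence of rationals. Necessity follows by listing $\mathcal M(\mathbf A)$, and sufficiency by taking $U=(b_*,1-\varepsilon)$ with $\varepsilon$ small. An example is $1-\Omega$, where $\Omega$ is Chaitin's halting probability [8].

The test of Ref. [3] evaluates a margin on the Perron vector associated with a constant history. For our rational matrices, it can only produce algebraic thresholds. Neither this test nor any other algorithm finds $b_{\rm c}$ in general.

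*Whether memory pays is undecidable.* Fix $\varepsilon$, $n\ge n_0$, and a rational $b\in(\varepsilon,1-\varepsilon)$. Given a Turing machine, let $U$ be the whole interval $(\varepsilon,1-\varepsilon)$ if it halts, and empty otherwise. Deciding from the resulting rational matrix whether $D(b)>0$ would solve the halting problem.

By stationarity, a window of $t$ observations beats the naive estimate exactly when some $f_t$ is positive, which is a finite check. Hence no computable function of $\mathbf A$ bounds the shortest useful window. This holds even though the hidden chain is almost uniform after three steps.

### C. How the model works

We design $\mathbf A$ so that certain histories act as programs. Counters in the program search for a certificate that $b\in U$. Success adds a tiny positive amount to one margin. For this amount to matter, the rest of the margin must have supremum exactly zero at every relevant $b$.

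We arrange this by letting the history also spell out the digits of a guess for $b$. Schematically,

$$f=-(\text{error of the guess})^2-(\text{penalty})+(\text{certificate test}). \tag{6}$$

The penalty dominates the effect of any departure from the program. Along long correct programs, both negative terms can be made arbitrarily small. Symbols come in pairs that cannot be consecutive hidden states, which makes the required cancellations exact for all $b$ at once.

Three ingredients are borrowed from automata theory. These are embedding signed matrices in nearly uniform stochastic ones [9], comparing digit expansions through a negative square (see Ref. [5]), and evaluating Diophantine polynomials by matrix products [10].

## V. CONCLUSION

We have classified the memory phases of large doubly stochastic HMMs with uniform noise, away from the ends of the noise axis. The single algebraic threshold of Ref. [3] does not follow from finiteness, rapid mixing, or symmetry of the noise. Any general formula needs further assumptions on the dynamics.

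Related obstructions are known for the capacities of channels with memory [11]. In symbolic dynamics, prescribed sequences of transitions can be produced by designing a continuous potential [12]. In our setting, one real parameter in a fixed finite family already selects any open phase in the allowed range.

Our matrices are very large, are not symmetric, and have some zero entries. We have not estimated $n_0$ or the size of $D$ inside $U$. We do not know whether the classification survives under detailed balance or strict positivity.

## APPENDIX A: A UNIVERSAL POLYNOMIAL

List the rational open intervals $I_k\subseteq(\varepsilon,1-\varepsilon)$ and, by their algorithms, the effectively open subsets $U_k$ of that interval, for $k\ge1$. Let $O_k$ consist of the $\zeta\in(1,3)$ for which $4^k\zeta$ is at distance less than $1/2$ from an integer congruent to 1 modulo 4. The planar set

$$\mathcal U=\bigcup_k (I_k\times O_k)\ \cup\ \bigcup_k U_k\times\big(\tfrac1{k+1},\tfrac1k\big)$$

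is a computably enumerable union of rational open rectangles. If $\zeta=2+\sum_{k\in S}4^{-k}$, then $\zeta\in O_k$ exactly when $k\in S$. So every open $U\subseteq(\varepsilon,1-\varepsilon)$ is a section of $\mathcal U$. Also, $U_k$ is the section at the rational point $\zeta=2/(2k+1)$.

The set $\mathcal U$ is the union of the discs $(m_1b-m_2)^2+(m_1\zeta-m_3)^2<1$ over a computably enumerable set of triples of natural numbers with $m_1\geq1$. By the Davis–Putnam–Robinson–Matiyasevich theorem [13], every computably enumerable subset of $\mathbb N^3$ is the projection of the zeros in some $\mathbb N^l$ of an integer polynomial $p$. Set

$$\Gamma(b,\zeta,m)=1-p(m)^2-(m_1b-m_2)^2-(m_1\zeta-m_3)^2 .$$

From now on $U$ is the section at $\zeta$, so that

$$b\in U\iff \Gamma(b,\zeta,m)>0\ \text{ for some } m\in\mathbb N^l. \tag{A1}$$

Let $z(m)$ be the vector of all $N$ monomials in $m$ of degree at most that of $\Gamma$. Increasing $m_k$ by one multiplies $z(m)$ by a fixed integer matrix $S_k$. By Eq. (2),

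$$(1+\kappa)^2\,\Gamma=\hat\Gamma(\kappa)\cdot z(m),$$

where $\hat\Gamma$ has degree at most two in each of $\kappa$ and $\zeta$. Its coefficients are rational and bounded uniformly in $n$.

## APPENDIX B: CHOICE OF CONSTANTS

For $n\ge2/\varepsilon$, every $b\in(\varepsilon,1-\varepsilon)$ has $\kappa\in J=[\varepsilon/2,1/\varepsilon]$. Write $\lambda=1+2\kappa$.

**A double root.** For $\kappa_0\in J$ and an integer $\Lambda>1$, put $\psi^\circ=(\Lambda-1)/(1+\Lambda\kappa_0)^2$ and $\alpha^\circ=1-\Lambda\psi^\circ\kappa_0^2$. Then

$$(\alpha^\circ-\psi^\circ\kappa)(1+\Lambda\kappa)-(1+\kappa)=-\Lambda\psi^\circ(\kappa-\kappa_0)^2. \tag{B1}$$

Both $\alpha^\circ$ and $\psi^\circ$ are positive and tend to zero uniformly on $J$ as $\Lambda\to\infty$. Fix $\Lambda$ so that both are at most $1/6$. Note that $\Lambda\psi^\circ\le4/\varepsilon^2$.

**Bands.** For $0<\rho<1$, $R>0$, and small $\gamma\ge0$, define

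$$\Xi=\frac{\kappa(\rho+R)}{\lambda-\gamma},\qquad \mu_+=\rho-\Xi,\qquad \mu_-=R-\Xi .$$

These satisfy $(1-\gamma)\Xi=\kappa(\mu_++\mu_-)$. We need

$$\mu_+>0,\qquad \mu_->(2+2\kappa)(1-\Xi). \tag{B2}$$

Choose a rational $h>0$ with $(1-2h)/\kappa-h>4(1+\kappa)h$ on $J$, and set $\rho=1-h$. At $\gamma=0$ and any given $\kappa\in J$, the $R$ that makes $\Xi=1-2h$ satisfies Eq. (B2).

By continuity and compactness, $J$ is a finite union of closed intervals $J_\nu$, called *bands*, with the following property. Each lies in the interior of a closed interval $J_\nu^+$ of length at most $\varepsilon/4$, on which Eq. (B2) holds for one rational $R_\nu$. The inequalities hold with uniform slack for small $\gamma$.

**Order of the remaining choices.** We choose positive rationals $\gamma,\eta,\delta,\beta$ in this order, each sufficiently small given the earlier ones, with $\sqrt\gamma$ rational. Next come two finite grids (Appendix C), then a large integer $g$, and finally any sufficiently large $n$. The constants in $O(\cdot)$ and $\gtrsim$ depend only on $\varepsilon$. Those in $O_\eta(\cdot)$ may also depend on $\gamma$ and $\eta$. Nothing in these choices depends on $\zeta$.

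**Tuning.** A *center* $w$ consists of a band $\nu$ and a rational $\kappa_w\in J_\nu$. Define

$$G_w(\kappa)=\Big[\alpha_w+\frac{1-\psi_w}{n}-\psi_w\kappa\Big](1+\Lambda\kappa)+\frac{\alpha_w(\Lambda-1)}{n}-1-\kappa+\gamma^2\Xi, \tag{B3}$$

where $\alpha_w,\psi_w$ solve $G_w(\kappa_w)=G_w'(\kappa_w)=0$. These two equations are linear. At $\gamma=1/n=0$ they say that $\alpha_w-\psi_w\kappa$ is tangent to $(1+\kappa)/(1+\Lambda\kappa)$, so the system is nonsingular.

The solution is therefore rational and within $O(\gamma^2)$ of $(\alpha^\circ,\psi^\circ)$ at $\kappa_0=\kappa_w$. In particular, $0<\alpha_w,\psi_w<1/5$. Since $(\lambda-\gamma)G_w$ is a cubic,

$$G_w=-\frac{(\kappa-\kappa_w)^2\,\Pi_w(\kappa)}{\lambda-\gamma}\le0 . \tag{B4}$$

Here $\Pi_w$ is linear. Its coefficients are within $O(\gamma)$ of those of $\Lambda\psi^\circ\lambda$, and hence positive.

## APPENDIX C: THE PROGRAM

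We describe a recursion that Appendix D builds into the filter. Symbols come in pairs. A correctly executed pair that starts with mean $s$ has increments

$$c^\pm=\kappa(s\pm u). \tag{C1}$$

It multiplies $s$ by $\lambda$ and records a number $u$.

A *block* consists of $K=10N+24$ pairs. Among the numbers it records are $X$, $Y$, and a vector $Z\in\mathbb R^N$. Let $\sigma$ be the value of $s$ at the start of its last pair. The next block is labeled by a digit $d\in[-1,1]$ and a counter operation. It has $\sigma'=\lambda^K\sigma$ and computes

$$\begin{aligned}
X'&=\beta\kappa\lambda^{K/2}(X+d\sigma),\\
Y'&=\beta^2\kappa^2(Y+2dX+d^2\sigma),\\
Z'&=\beta\kappa\,\sigma z(0)\ \ \text{(reset)}\quad\text{or}\quad Z'=\beta\kappa\,S_kZ\ \ \text{(increment)}.
\end{aligned}\tag{C2}$$

Each $u$ must be $\kappa$ times a linear combination of $\sigma$ and earlier $u$'s from the current or previous block. The coefficients must be rational, independent of $\kappa$, and at most $\delta$ in size.

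Horner's rule meets these requirements. If $L_1,\dots,L_r$ are linear forms in $\sigma,X,Y,Z$, then

$$u_1=\kappa\delta^{1-r}L_r,\qquad u_{k+1}=\kappa\,(\delta u_k+\delta^{k+1-r}L_{r-k})$$

gives $u_r=\sum_k\kappa^kL_k$, with admissible coefficients when $\beta$ is small. Equation (C2) thus takes $(K/2+1)+2+N$ pairs. A further $4(N+2)$ pairs record $(\delta\kappa)^k(X',Y',Z')$ for $k=1,\dots,4$.

Exactly one pair remains. Numbering the pairs of the block from 1 to $K$, we use it to impose

$$\sum_{k=1}^K\gamma^{K-k}u_k=0. \tag{C3}$$

Substituting the defining expressions for $u_1,\dots,u_{K-1}$ shows that $u_K$ also has the admissible form.

With $\xi=X/\sigma$, $V=Y-X^2/\sigma$, and $q=\beta\kappa\lambda^{-K/2}$, Eq. (C2) gives

$$\xi'=q(\xi+d),\qquad V'=\beta^2\kappa^2V. \tag{C4}$$

We take $\beta$ so small that $q$, $\beta^2\kappa^2$, and all $\beta\kappa\|S_k\|$ are at most $\gamma^K$ on every $J_\nu^+$.

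The *output* of a block at center $w$ is

$$\Delta_w=2\beta\kappa(\kappa-\kappa_w)\lambda\Pi_wX-\beta^2\kappa^2\lambda(\lambda-\gamma)\Pi_wY+\beta\kappa\,\hat\Gamma\cdot Z .$$

The polynomials here are divisible by $\kappa$ and have degree at most five. Hence $\Delta_w$ is also $\kappa$ times an admissible combination of the numbers recorded in that block. At the end of the block $s=\lambda\sigma$, and Eq. (B4) gives the identity

$$\begin{aligned}
G_ws+\Delta_w={}&-\frac{\lambda\Pi_w\sigma}{\lambda-\gamma}\big[\kappa-\kappa_w-\beta\kappa(\lambda-\gamma)\xi\big]^2\\
&-\beta^2\kappa^2\lambda(\lambda-\gamma)\Pi_wV+\beta\kappa\,\hat\Gamma\cdot Z .
\end{aligned}\tag{C5}$$

We now fix the grids. Choose finitely many rational digits so that every point of $[-1,1]$ is within $\min_Jq$ of one. In each band, choose finitely many centers so that every point of the band is within $\min_J q\beta\kappa(\lambda-\gamma)$ of one.

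An *instruction* $\iota$ is a block label together with a position in $\{1,\dots,K\}$. It may follow $\iota'$ if it is the next position with the same label, or if $\iota'$ has position $K$ and $\iota$ has position 1.

Finally, suppose $W_k$ stores the increment $c$ from $k$ symbols ago. By Eq. (C1), the $k$th most recent pair has

$$\kappa u=\tfrac12(W_{2k}-W_{2k-1}),\qquad \kappa s=\tfrac12(W_{2k}+W_{2k-1}).$$

Each instruction and each output thereby defines a linear form, $u_\iota(W)$ or $\Delta_w(W)$. Its coefficients are $O(\delta)$ and independent of $\kappa$. We write $W^{(k)}$ when all indices in such a form are raised by $k$.

## APPENDIX D: CONSTRUCTION OF THE TRANSITION MATRIX

We give each state $i$ a row vector $\ell_i$ and a column vector $r_i$, with $\sum_i\ell_i=0$ and $\sum_ir_i=0$, and set

$$nA_{ij}=1+\ell_ir_j,\qquad M=\frac1n\sum_jr_j\ell_j .$$

All row and column sums of $\mathbf A$ are one, and $n(\mathbf A^k)_{ij}-1=\ell_iM^{k-1}r_j$. Equation (3) becomes

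$$v_t(i)=s_t+\ell_i\phi_t,\qquad \phi_{t+1}=M\phi_t+c_t\,r_{y_t},\qquad \phi_1=0. \tag{D1}$$

We call the coordinates of $\phi$ *registers*. State $i$ *reads* $\ell_i\phi$ and *writes* $r_i$. The registers are:

- $P_\nu,Q_\nu$ for each band;
- $E_\iota,E'_\iota$ for each instruction and for an extra label $0$;
- $W_1,\dots,W_{4K}$, $F_+$, and $F_0$;
- $F_w,H_w$ for each center.

**Special states.** In the table, $\iota$ may follow $\iota'$, and the label of a stop state has position $K$. We call $\iota'$ the *predecessor label*. In the last two rows, $\nu$ is the band of $w$.

| State | Writes | Reads |
|---|---|---|
| plus $(\nu,\iota',\iota)$ | $\rho$ to $P_\nu$; $\eta$ to $E_\iota,E_0$; 1 to $W_1,F_+$ | $\eta(E'_{\iota'}-E'_0)+u_\iota(W)$ |
| minus $(\nu,\iota)$ | $R_\nu$ to $Q_\nu$; $\eta$ to $E'_\iota,E'_0$; 1 to $W_1$ | $-F_+-u_\iota(W^{(1)})$ |
| stop $\iota'$ | 1 to $F_0$ | $\eta(E'_{\iota'}-E'_0)$ |
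| trigger $w$ | 1 to $F_w,H_w$ | $(\Lambda-1)F_0$ |
| lower $w$ | nothing | $(\psi_w-1)F_w-\gamma Q_\nu-\Delta_w(W^{(2)})$ |
| upper $w$ | nothing | $\alpha_wnH_w-\gamma Q_\nu-\Delta_w(W^{(2)})$ |

**Balancing states.** For each special state, let $(\ell,r)$ be its vectors with the $H$ components set to zero. Add $g$ states with vectors $(-\ell/g,0)$ and $g$ states with $(0,-r/g)$. Also add $g^2$ states with each of $\pm(\ell/g,-r/(2g))$. These cancel the contributions $\ell$, $r$, and $r\ell$ to the three sums above. Their own vectors tend to zero as $g\to\infty$, uniformly in $n$ and $\zeta$.

**Bulk states.** Introduce the following links between registers, each with a read weight and a write weight:

$$\begin{aligned}
&P_\nu\to Q_\nu:\ (1,1), && Q_\nu\to P_\nu:\ (\sqrt\gamma,\sqrt\gamma),\\
&E_\iota\to E'_\iota:\ (1,1), && W_k\to W_{k+1}:\ (\eta^k,\eta^{-k}).
\end{aligned}$$

A bulk state carries one sign for each link and one extra sign. We use all sign patterns equally often, with as many copies as fit. The number $n_B$ of bulk states then has $n-n_B$ bounded. Leftover states have $\ell=r=0$.

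For each link, a bulk state reads the source with the signed read weight. It writes to the target with the signed write weight times $n/n_B$. If its extra sign is positive, it also reads $-2\alpha_w(n/n_B)H_w$ for every $w$. Otherwise it writes $-2/n_B$ to every $H_w$.

The sums of $\ell_i$ and $r_i$ now vanish. By orthogonality of the signs, $M$ acts exactly by

$$Q_\nu\leftarrow P_\nu,\quad P_\nu\leftarrow\gamma Q_\nu,\quad E'_\iota\leftarrow E_\iota,\quad W_{k+1}\leftarrow W_k,\quad H_w\leftarrow\frac{\Lambda-1}{n}F_0, \tag{D2}$$

and sets all other registers to zero.

**Size of the entries.** We have $nA_{ij}=1+O(\sqrt\gamma)$, apart from the following cases.

| $(i,j)$ | $nA_{ij}$ |
|---|---|
| (minus, plus) | $0$ |
| (bulk, plus) | $1\pm\rho+O(\sqrt\gamma)$ |
| (trigger, stop) | $\Lambda$ |
| (lower $w$, trigger $w$) | $\psi_w$ |
| (upper $w$, trigger $w$) | $1+\alpha_wn$ |
| (bulk with positive extra sign, trigger $w$) | $1-2\alpha_w+O(\sqrt\gamma)$ |
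| (upper $w$, bulk with negative extra sign) | $1-2\alpha_w+O(\sqrt\gamma)$ |

The constants do not depend on the grids. Bulk states never write $E$ or read $E'$, and a special state uses only a bounded number of these registers. The remaining terms that depend on the grids vanish as $g,n\to\infty$.

Thus $\mathbf A$ is doubly stochastic. The parameter $\zeta$ enters only the rows $\ell_i$, and does so quadratically.

For $k\ge2$, Eq. (D2) similarly gives $\ell_iM^{k-1}r_j=O(\sqrt\gamma)$. The one exception is an added term $\alpha_w(\Lambda-1)$ for $k=2$ and $(i,j)=(\text{upper }w,\text{stop})$. This proves the bound on $\mathbf A^3$. Moreover, $\sum_{k\ge2}\max_{i,j}|\ell_iM^{k-1}r_j|=O(1)$, since $M$ is nilpotent apart from its geometrically decaying $P,Q$ part.

Equation (3) now gives, for every $\kappa>0$ and every history,

$$v_{t+1}(i)=s_t+nA_{iy_t}c_t+O(\sqrt\gamma)\,s_t , \tag{D3}$$

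with an extra nonnegative term $O(s_t)$ if $i$ is an upper state. In particular, $v_t(i)=O(s_t)$, except for the state upper $w$ just after trigger $w$. Also, every reading $\eta(E'_{\iota'}-E'_0)$ is $O(\eta)s_t$, and every reading $u_\iota$ or $\Delta_w$ is $O_\eta(\delta)s_t$.

## APPENDIX E: MARGINS THAT ARE ALWAYS NEGATIVE

We show that $f_t(i,j)<0$ unless three conditions hold:

- the history ends with a stop followed by a trigger $w$;
- $(i,j)=(\text{upper }w,\text{lower }w)$;
- $\kappa\in J_\nu^+$, where $\nu$ is the band of $w$.

The empty history has $f_1=-1$.

**Case $\theta\le1/\gamma$.** The large matrix entry contributes $\alpha_w\theta\,v_{t-1}(\text{trigger }w)$ to Eq. (3). Hence all $v_t(i)=O(s_t/\gamma)$ and $c_t=O(\kappa s_t/\gamma)$. By summability, $v_t(i)=s_t[1+O(\kappa/\gamma)]$ apart from that nonnegative contribution. Therefore $f_t/s_t\le\frac15-1+O(1/(n\gamma^2))<0$.

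**Case $\theta>1/\gamma$.** Write $s'=s_{t-1}$ and $c=c_{t-1}$. First suppose that $(i,y_{t-1})$ is not of the form (upper $w$, trigger $w$), so that $v_t(i)=O(s'+c)$. If $y_{t-1}$ is an upper state, its column is uniform and $v_t(j)\ge(s'+c)/2$. Otherwise $c=O(\kappa s')$ and $v_t(j)\ge s'/2$. Either way,

$$v_t(i)/v_t(j)=O(1+\kappa)=O(\gamma+1/n)\,\theta<\theta .$$

In the remaining situation, put $v'=v_{t-1}(\text{trigger }w)=O(s')$. Equation (D3) gives

$$f_t(i,j)\le(\alpha_w-\psi\kappa)v'-s'+O(\sqrt\gamma)s',$$

where $\psi=\psi_w$ if $j$ is lower $w$, and $\psi=1/2$ otherwise. If no stop precedes the trigger, then $v'=s'[1+O(\sqrt\gamma)]$ and the bound is negative.

If a stop precedes it, then $v'/s'=(1+\Lambda\kappa)/(1+\kappa)+O(\eta)$, uniformly in $\kappa$. Thus

$$\frac{f_t(i,j)}{s'}\le\max(\alpha_w-\psi\kappa,0)\,\frac{1+\Lambda\kappa}{1+\kappa}-1+O(\sqrt\gamma).$$

Replacing $(\alpha_w,\psi_w)$ by $(\alpha^\circ,\psi^\circ)$ changes this by $O(\gamma^2)$. By Eq. (B1), the resulting main term is negative for all $\kappa\ge0$, except at $\kappa=\kappa_w$ when $j$ is lower $w$. It equals $-1$ for large $\kappa$, uniformly in $\kappa_w$. By compactness it is bounded away from zero, uniformly over $\kappa_w\in J_\nu$, whenever $j$ is not lower $w$ or $\kappa\notin J_\nu^+$. This proves the claim.

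## APPENDIX F: CALCULATION OF THE MEMORY PHASE

Fix a center $w$ in band $\nu$, and $\kappa\in J_\nu^+$. We drop the index $\nu$ and define the *penalty* $\Phi=\Xi s-Q$.

### 1. The remaining margin

Let $s,Q,\Phi,\Delta_w$ be evaluated just before the final stop, and let $e$ be the reading of that stop. Its increment is $c=\kappa(s+e)$. The trigger then has weight $v'=s+\Lambda c$. After the trigger, Eqs. (D1) and (D2) give exactly

$$\begin{aligned}
v(\text{lower }w)&=s+c+\psi_w\kappa v'-\gamma^2Q-\Delta_w,\\
v(\text{upper }w)-v(\text{lower }w)&=(1-\psi_w)\kappa v'+\alpha_w(\Lambda-1)c+\alpha_w\theta v' .
\end{aligned}$$

Substituting into Eq. (4),

$$f=G_ws+\Delta_w-\gamma^2\Phi+Be, \tag{F1}$$

where $B=G_w+1-\alpha_w-(1-\psi_w)/n+\psi_w\kappa$. Since $|\kappa-\kappa_w|\le\varepsilon/4$, Eq. (B1) gives $G_w\ge-1/4-O(\gamma)$. Hence $1/2\le B=O(1)$.

### 2. The penalty across one pair

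By stationarity, a margin is a positive multiple of the sum of the margins obtained by prepending one symbol. To prove negativity, it therefore suffices to treat histories of even length. We split these into $T$ pairs followed by the stop and the trigger.

For a pair $(y,y')$ with increments $c,c'$, Eq. (D2) gives

$$\Phi_{\rm new}-\gamma\Phi=\kappa(\mu_++\mu_-)s+(\Xi-r_y^P)\,c+(\Xi-r_{y'}^Q)\,c'. \tag{F2}$$

Superscripts denote register components. Call the pair *regular* if it is a plus followed by a minus, both of band $\nu$.

For an irregular pair, Eqs. (B2) and (D3) give the following lower bounds on Eq. (F2), up to errors $O(\sqrt\gamma)(s+c+c')$. Here "plus" and "minus" refer to band $\nu$.

| $y$ | $y'$ | Lower bound |
|---|---|---|
| plus | bulk | $\kappa[\mu_--\lambda(1-\Xi)]\,s$ |
| plus | neither bulk nor minus | $\kappa\mu_-s+\Xi c'$ |
| not plus | bulk or minus | $\kappa\mu_+(s+c)$ |
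| not plus | neither bulk nor minus | $\kappa(\mu_++\mu_-)s+\Xi(c+c')$ |

To this accuracy, a plus has $c=\kappa s$, a bulk state has $c'\le\kappa(s+2c)$ and $r^Q\le1$, and a minus has $c'\le\kappa(s+c)$. The third row uses $(r^Q_{y'}-\Xi)c'\le\kappa\mu_-(s+c)$ and $\Xi-\kappa\mu_-\ge\kappa\mu_+$. In every row the bound is $\gtrsim s+c+c'$, so

$$\Phi_{\rm new}-\gamma\Phi\gtrsim s_{\rm new}\qquad\text{(irregular pair)}. \tag{F3}$$

In a regular pair, write the reading of the plus as $e+u$, where $e=\eta(E'_{\iota'}-E'_0)$. The reading $-F_+$ of the minus cancels the first increment. The increments are thus $c^+=\kappa(s+e+u)$ and $c^-=\kappa(s-\tilde u)$, with $u,\tilde u=O_\eta(\delta)s$, and

$$\Phi_{\rm new}=\gamma\Phi-\kappa\mu_+(e+u)+\kappa\mu_-\tilde u . \tag{F4}$$

If the two symbols carry the same instruction, then $\tilde u=u$, because $W$ has shifted by exactly one place.

After a regular pair with instructions $\iota^+,\iota^-$, a plus or stop with predecessor label $\iota'$ has

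$$e=-\eta^2\big(c^+\mathbf 1_{\iota^+\ne\iota'}+c^-\mathbf 1_{\iota^-\ne\iota'}\big)\le0 . \tag{F5}$$

It follows by induction that $\Phi\ge-O_\eta(\delta)s$ between pairs, and that $\Phi\gtrsim s$ initially and after each irregular pair. Initially $\Phi=\Xi$ and $s=1$, and Eq. (F3) handles irregular pairs. For a regular pair, either $e\le0$ by Eq. (F5), or $\gamma\Phi\gtrsim\gamma s$ dominates $e=O(\eta)s$. The $O_\eta(\delta)$ errors sum geometrically, since $\gamma<1/2$ and $s$ increases.

Call a regular pair *verified* if the next symbol is a plus or stop whose predecessor label equals both of its instructions. Consecutive verified pairs follow the program order. Each leaves $e=0$ for the next, so Eq. (C1) holds after the first of them. Once one full block of such pairs is stored in $W$, every further block obeys Eqs. (C2)–(C4). By Eqs. (C3) and (F4), it also obeys exactly

$$\Phi'=\gamma^K\Phi . \tag{F6}$$

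### 3. No discord outside $U$

Suppose $b\notin U$. Let $\tau\le T$ be the last unverified pair, or $0$ if there is none. The symbol after it is a plus or the stop. At that moment, one of two alternatives holds:

- $\Phi\gtrsim s$ and $e=O(\eta)s$, if $\tau=0$ or the pair is irregular;
- $\Phi\ge-O_\eta(\delta)s$ and $-e\gtrsim\eta^2s$, by Eq. (F5), if the pair is regular.

If $\tau=T$, either alternative makes Eq. (F1) negative, since $G_w\le0$ and $\Delta_w=O_\eta(\delta)s$.

If $\tau<T$, Eq. (F4) gives $\Phi\gtrsim\eta^2s$ after pair $\tau+1$. All later values of $e$ vanish. For the next $2K$ pairs, Eq. (F4) then gives $\Phi\gtrsim\gamma^{2K}\eta^2s$. If the stop comes within this time, again $f<0$.

Otherwise these $2K$ pairs contain a complete block. At its end, denoted by the subscript 0,

$$\Phi_0\gtrsim\gamma^{2K}\eta^2\sigma_0,\qquad |V_0|,\ \|Z_0\|=O_\eta(\delta)\,\sigma_0 .$$

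The remaining pairs form $k\ge0$ complete blocks, since the stop carries a label of position $K$. At the end, $\Phi=\gamma^{Kk}\Phi_0$ and $|V|\le\gamma^{Kk}|V_0|$.

If one of these $k$ blocks is a reset, then $Z$ is a positive multiple of some $z(m)$, and $\hat\Gamma\cdot Z\le0$ by Eq. (A1). If none is, then $\|Z\|\le\gamma^{Kk}\|Z_0\|$. In both cases, Eqs. (C5) and (F1) give

$$f\le\gamma^{Kk}\big[-\gamma^2\Phi_0+O_\eta(\delta)\,\sigma_0\big]<0 .$$

Together with Appendix E, this shows that every margin is negative. Hence $D(b)=0$.

### 4. Discord inside $U$

Suppose $b\in U$, and choose $m$ with $\Gamma(b,\zeta,m)>0$. Choose a band containing $\kappa$ and its nearest center $w$. By the choice of grid,

$$\xi_*=\frac{\kappa-\kappa_w}{\beta\kappa(\lambda-\gamma)}\in[-q,q].$$

Consider a history made of $k+1$ verified blocks of this band, the matching stop, and trigger $w$. All values of $e$ vanish. The registers start empty, so the first block records only zeros. Consequently $V=0$ throughout, and at the end $\Phi=\gamma^{K(k+1)}\Xi$.

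Every $\xi'\in[-q,q]$ can be written as $q(\xi+d)$ with $\xi\in[-q,q]$ and $d$ a digit. Applying this backward from $\xi_*$ selects digits for the last $k$ blocks. Starting from $\xi=0$, they give a final value with $|\xi-\xi_*|\le q^{k+1}$.

Independently of the digits, let the final counter operations be a reset followed by the $|m|=\sum_jm_j$ increments that produce $m$. Then $Z/\sigma=(\beta\kappa\lambda^{-K})^{1+|m|}z(m)$. Equations (C5) and (F1) give

$$\lim_{k\to\infty}\frac f\sigma=\beta\kappa\,(\beta\kappa\lambda^{-K})^{1+|m|}(1+\kappa)^2\,\Gamma(b,\zeta,m)>0 .$$

Some finite history therefore has a positive margin, and $D(b)>0$ by Eq. (5). Thus $\mathcal M(\mathbf A(\zeta))=U$, which proves the theorem. ∎
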